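# The Price of Linearity in Tensor Trace and Diagonal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Pratap and Kang estimate the trace and diagonal of an $N$-order tensor $\mathcal A$ of side $d$ from tensor-vector queries. Their high-probability bound for the sample mean is exponential in $N$, and they remove this dependence by passing to the nonlinear median-of-means. We show that no linear estimator can remove it.

For error $\epsilon\|\mathcal A\|_F$ and failure probability $\delta$, with $\epsilon\le 1/4$ and $\delta\le 1/16$, put

$$\Phi=\frac1{\epsilon^2}\left(\log\frac1\delta+\frac{1}{\delta\log(1/(\epsilon\delta))}\right).$$

Every non-adaptive linear estimator that is accurate on all tensors needs $\Omega(\min\{d,1.07^N,\Phi\})$ queries, even if it is biased or ill-conditioned. We also construct an unbiased linear estimator that uses $O(\Phi)$ queries at every order. The optimal number of queries is therefore $\Theta(\min\{d,\Phi\})$ once $N\ge15\log\min\{d,\Phi\}$. In this range, linear estimators can improve on Chebyshev's bound $1/(\epsilon^2\delta)$ by at most a logarithmic factor.

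For fixed $N$ and $\epsilon$ and large $d$, the Rademacher sample mean needs $\Theta(\log^{N/2}(1/\delta))$ queries. Using fast matrix multiplication, we give linear estimators with a strictly smaller exponent for every $N\ge3$.

## 1. Introduction

Many large matrices are available only through their products with vectors. Hutchinson [13] and Bekas, Kokiopoulou and Saad [3] showed how to estimate the trace and diagonal of such a matrix $\mathbf A$ from random sign vectors. Averaging $O(\epsilon^{-2}\log(1/\delta))$ samples gives the trace to within $\epsilon\|\mathbf A\|_F$ with probability $1-\delta$ [8].

Verma, Pratap and Kang [23] extended these estimators to an $N$-order tensor $\mathcal A\in\mathbb R^{d\times\cdots\times d}$, whose trace is $\mathrm{tr}(\mathcal A)=\sum_i a_{i,\dots,i}$. A query consists of $N-1$ vectors and returns

$$\mathcal A\,\bar\times_1\mathbf x^{(1)}\,\bar\times_2\cdots\bar\times_{N-1}\mathbf x^{(N-1)}\in\mathbb R^d ,$$

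the contraction of $\mathcal A$ along its first $N-1$ modes. Write $\mathcal A^\circ$ for $\mathcal A$ with its diagonal set to zero, and $*$ for the entrywise product. In additive form, their trace result is the following.

**Theorem 1 (Verma, Pratap and Kang [23]).** *Let $\mathbf g^{(1)},\dots,\mathbf g^{(N-1)}$ have i.i.d. Rademacher entries, and let $\mathbf g^{(N)}=\mathbf g^{(1)}*\cdots*\mathbf g^{(N-1)}$. The one-query estimator*

$$X=\langle\mathcal A,\mathbf g^{(1)}\otimes\cdots\otimes\mathbf g^{(N)}\rangle\tag{1}$$

*has mean $\mathrm{tr}(\mathcal A)$ and variance at most $2\|\mathcal A^\circ\|_F^2$. Error $\epsilon\|\mathcal A^\circ\|_F$ is achieved with probability $1-\delta$ by the mean of $O(\epsilon^{-2}(2+\log(1/\delta))^{2(N-1)})$ copies, and by a median-of-means of $O(\epsilon^{-2}\log(1/\delta))$ copies.*

They ask for sharper upper bounds and for lower bounds. The gap between their two sample bounds has no counterpart for matrices. It could come from the analysis, from the choice of probes, or from linearity itself. To decide this, we consider all linear estimators. Let $\mathcal A_{[i]}$ be the $i$-th *slice* of $\mathcal A$, obtained by zeroing every entry whose last index is not $i$.

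**Definition 2 (Linear estimator).** A $K$-query linear estimator, $K\ge1$, draws $K$ real queries and a linear map, with an arbitrary joint distribution that does not depend on $\mathcal A$. It applies the map to the $K$ responses. A trace estimator $X$ is *$(\epsilon,\delta)$-accurate* if, for every $\mathcal A$,

$$\Pr\big(|X-\mathrm{tr}(\mathcal A)|>\epsilon\|\mathcal A\|_F\big)\le\delta .$$

A diagonal estimator $\mathbf y$ is *$(\epsilon,\delta)$-accurate* if $\Pr(|y_i-a_{i,\dots,i}|>\epsilon\|\mathcal A_{[i]}\|_F)\le\delta$ for every $\mathcal A$ and $i$.

Throughout, $N\ge2$, $0<\epsilon\le1/4$ and $0<\delta\le1/16$. Logarithms are natural unless a base is shown, and

$$L=\log\frac1\delta,\qquad \Phi=\frac1{\epsilon^2}\left(L+\frac1{\delta\log(1/(\epsilon\delta))}\right).$$

Our contributions are as follows.

• **Contribution 1:** We prove that every accurate linear trace or diagonal estimator makes $\Omega(\min\{d,1.07^N,\Phi\})$ queries (Theorem 9). For example, take $\epsilon=1/4$, $\delta=1/(d\log d)$ and $N\ge15\log d$. Every linear estimator then needs $\Omega(d)$ queries, the cost of reading the diagonal exactly, whereas median-of-means needs $O(\log d)$.

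• **Contribution 2:** We give a linear estimator that is accurate with $O(\Phi)$ queries for all $N$ and $d$.

**Definition 3 (Multiscale estimator).** A *$k$-bucket probe* is the random tensor with entries

$$g^{(1)}_{i_1}\cdots g^{(N)}_{i_N}\,\mathbf 1[h(i_1)=\cdots=h(i_N)],$$

where the signs are as in Theorem 1 and $h:[d]\to\mathbb Z_k$ is an independent uniformly random function. It is a sum of $k$ rank-one tensors, one for each bucket, so it costs $k$ queries.

Given a budget $K\ge4$, let $J=\lfloor\frac12\log_2K\rfloor$, and let $Q$ be the largest multiple of $J2^J$ not exceeding $K$. For $s\in[J]$, draw $m_s=Q/(J2^s)$ probes $\mathcal W_{s,r}$ with $2^s$ buckets, all independently. Set

$$\mathcal W=\frac1J\sum_{s=1}^J\frac1{m_s}\sum_{r=1}^{m_s}\mathcal W_{s,r},\qquad X=\langle\mathcal A,\mathcal W\rangle,\qquad y_i=\langle\mathcal A_{[i]},\mathcal W\rangle .$$

Theorem 14 bounds the tail of this estimator. Together with Contribution 1, it shows that the optimal number of queries is

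$$\Theta(\min\{d,\Phi\})\qquad\text{whenever }N\ge15\log\min\{d,\Phi\},$$

with absolute constants (Corollary 16). At large order, the mean of copies of (1) needs $\Omega(1/(\epsilon^2\delta))$ queries (Theorem 17), so it is not optimal.

• **Contribution 3:** For fixed $N$ and large $d$, we show that the mean of copies of (1) has query complexity $\Theta_N(L/\epsilon^2+L^{N/2}/\epsilon)$ (Theorem 17). The exponent $N/2$ is not optimal among linear estimators. For fixed $\epsilon$, matrix-valued probes need only $O(L^{1.43})$ queries when $N=3$, and $O(L^{N/2-0.05})$ when $N\ge4$ (Theorem 18). We do not determine the optimal exponent at fixed order.

**Organization of the paper:** Section 2 reviews earlier work, and Section 3 collects notation and standard inequalities. Section 4 proves the lower bound and analyses the estimators. Section 5 lists the questions that remain.

## 2. Related Work

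Tail bounds for the matrix estimators appear in [2, 8, 10]. Wimmer, Wu and Zhang [24] found the minimum-variance linear estimator for quadratic-form queries and proved query lower bounds. Woodruff, Zhang and Zhang [25] gave lower bounds for matrix-vector queries. Bounds for matrices cannot grow faster than $\log(1/\delta)$, because the sample mean attains that rate. We know of no earlier lower bound polynomial in $1/\delta$ for the model of [23].

Heavy tails are familiar for particular tensor-structured sketches. Ahle and Knudsen [1] determined the power of $\log(1/\delta)$ needed by sketches with i.i.d. Kronecker rows, and Theorem 17(a) adapts their method. Recent estimators for the trace of a matrix use tensor-train probes [4] or recursive sketches [14], and some of their guarantees rest on medians or on Chebyshev's inequality. Catoni [5] showed that Chebyshev's inequality is essentially sharp for the empirical mean under a variance assumption. Our lower bound must also cover dependent probes chosen freely by the designer.

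The closest lower-bound technique is that of Meyer, Swartworth and Woodruff [19]. They use the small overlap between a random product vector and a fixed one to prove exponential bounds for well-conditioned Kronecker matrix-vector algorithms. We need such a statement for sums of $K$ product vectors with arbitrary cancellation (Lemma 10). Its proof starts from the fourth-moment identity behind the product test of Harrow and Montanaro [12] and the variance formulas of Meyer and Avron [18].

Splitting a probe into buckets is standard in hashing [6] and probing [22]. Our gain comes from dividing the budget equally among many bucket counts. Replacing random signs by noncommuting matrices has been used to estimate permanents [7]. Here it turns fast matrix multiplication into a saving in queries.

## 3. Preliminaries

We write $\langle\mathcal A,\mathcal B\rangle=\sum_{\mathbf i}a_{\mathbf i}b_{\mathbf i}$, without conjugation, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$. The *rank* of a tensor is the least number of rank-one tensors that sum to it. For a set $S$ of modes, the flattening $\mathcal T_S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the rest. Its rank is at most that of $\mathcal T$. Schatten norms are written $\|\cdot\|_{S_p}$. The letters $c,C$ denote positive constants, absolute unless subscripted.

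**Lemma 4.** *(a) A random tensor $\mathcal W=\sum_{l=1}^K\mathbf x_l^{(1)}\otimes\cdots\otimes\mathbf x_l^{(N)}$ defines $K$-query linear estimators $X=\langle\mathcal A,\mathcal W\rangle$ and $y_i=\langle\mathcal A_{[i]},\mathcal W\rangle$. If $X$ is $(\epsilon,\delta)$-accurate, so is $\mathbf y$.*

*(b) Every $(\epsilon,\delta)$-accurate $K$-query linear estimator of either kind yields a random real tensor $\mathcal W$ of rank at most $K$ such that*

$$\Pr\big(|\langle\mathcal A,\mathcal W\rangle-\mathrm{tr}(\mathcal A)|>\epsilon\|\mathcal A\|_F\big)\le\delta\quad\text{for every }\mathcal A\text{ supported on one slice.}\tag{2}$$

*Proof.* Let $\mathbf r_l$ be the response to $(\mathbf x_l^{(1)},\dots,\mathbf x_l^{(N-1)})$. In (a), $\mathbf y=\sum_l\mathbf x_l^{(N)}*\mathbf r_l$ and $X=\sum_iy_i$. Moreover, $y_i$ is the trace estimate of $\mathcal A_{[i]}$.

In (b), a trace estimator has the form $\sum_l\langle\mathbf x^{(N)}_l,\mathbf r_l\rangle$, which gives $\mathcal W$ directly. A diagonal estimator has the form $y_i=\sum_l\langle\mathbf z_{l,i},\mathbf r_l\rangle$. Let the $i$-th entry of $\mathbf x_l^{(N)}$ be the $i$-th entry of $\mathbf z_{l,i}$. If $\mathcal A=\mathcal A_{[i]}$, every response is a multiple of $\mathbf e_i$, so $y_i=\langle\mathcal A,\mathcal W\rangle$. ∎

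The upper bounds use four known inequalities.

**Theorem 5 (Fuk–Nagaev inequality [20]).** *For independent centered $\xi_r$ and $t>0$,*

$$\Pr\Big(\Big|\sum_r\xi_r\Big|>t\Big)\le\frac{C\sum_rE\xi_r^4}{t^4}+2\exp\Big(-\frac{ct^2}{\sum_rE\xi_r^2}\Big).$$

**Theorem 6 (Latała [15]).** *For i.i.d. centered $\xi_1,\dots,\xi_m$ and $p\ge2$,*

$$\Big\|\sum_r\xi_r\Big\|_p\le C\sup_{2\le s\le p}\frac ps\Big(\frac mp\Big)^{1/s}\|\xi_1\|_s .$$

In particular, if $\alpha\ge1$ and $\|\xi_1\|_s\le s^\alpha$ for $2\le s\le p$, then

$$\Big\|\sum_r\xi_r\Big\|_p\le C_\alpha(\sqrt{pm}+p^\alpha).\tag{3}$$

To see this, put $x=m/p$. If $x^{1/s}\le e$, then $ps^{\alpha-1}x^{1/s}\le ep^\alpha$. Otherwise $s<\log x$, and the cases $s\le4$ and $s>4$ both give $s^{\alpha-1}x^{1/s}\le C_\alpha\sqrt x$.

**Theorem 7 (Decoupling [9, Theorem 3.1.1]).** *Let $(\xi_i)$ be independent, and let $(\xi_i^{(1)}),\dots,(\xi_i^{(r)})$ be independent copies of this sequence. For $p\ge1$, any kernels $\psi_{\mathbf j}$, and sums over tuples of distinct indices,*

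$$\Big\|\sum_{\mathbf j}\psi_{\mathbf j}(\xi_{j_1},\dots,\xi_{j_r})\Big\|_p\le C_r\Big\|\sum_{\mathbf j}\psi_{\mathbf j}(\xi^{(1)}_{j_1},\dots,\xi^{(r)}_{j_r})\Big\|_p .$$

**Theorem 8 (Gaussian chaos [16]).** *Let $\mathbf z,\mathbf z',\mathbf z''$ be independent standard Gaussian vectors and $p\ge2$. For a matrix $\mathbf B$ and a 3-order tensor $\mathcal B$,*

$$\|\mathbf z^T\mathbf B\mathbf z'\|_p\le C\big(\sqrt p\,\|\mathbf B\|_F+p\|\mathbf B\|_{op}\big),$$

$$\|\langle\mathcal B,\mathbf z\otimes\mathbf z'\otimes\mathbf z''\rangle\|_p\le C\big(\sqrt p\,\|\mathcal B\|_F+p\max_t\|\mathcal B_{\{t\}}\|_{op}+p^{3/2}\|\mathcal B\|_{inj}\big),$$

*where $\|\mathcal B\|_{inj}$ is the maximum of the trilinear form over unit vectors.*

We also use an elementary fact. For independent symmetric real or complex variables $\xi_r$,

$$\Pr\Big(\Big|\sum_r\xi_r\Big|\ge\max_r|\xi_r|\ \Big|\ \text{the }\xi_r\text{ up to sign}\Big)\ge\frac12 .\tag{4}$$

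It follows by flipping the largest term, since $|x+z|+|x-z|\ge2|z|$.

## 4. Our bounds and their analysis

### 4.1 Intuition for our bounds

A tensor $\mathcal W$ of rank $K$ with ones on its diagonal has mean square about $1/K$ or more on the entries that involve two distinct indices. Fix two such indices, and let $n$ modes choose between them. This gives a $2\times\cdots\times2$ subtensor of rank at most $K$. Once $n$ is a large multiple of $\log K$, its value on a random product vector is heavy-tailed: most of the second moment comes from rare, large values.

Adding $M$ independent test tensors and normalizing shrinks these values by $\sqrt M$ and makes them $M$ times as frequent. They can therefore be moved to the threshold $\epsilon$, where Chebyshev's inequality is tight. The values occupy $O(\log K)$ dyadic scales, and a single $M$ serves only one scale. This leads to failure probability about $1/(\epsilon^2K\log K)$.

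The multiscale estimator shows that this logarithm cannot be removed. It gives geometrically different weights to its $J$ groups of probes, so no tensor can put the rare values of every group at the threshold simultaneously.

### 4.2 Lower bound for linear estimators

**Theorem 9.** *If a random real tensor $\mathcal W$ of rank at most $K$ satisfies (2), then*

$$K\ge\min\Big\{\frac d4,\ \frac{1.07^N}{7},\ c\,\Phi\Big\}.$$

*Hence the same bound holds for every $(\epsilon,\delta)$-accurate linear trace or diagonal estimator.*

The proof uses three lemmas. The first establishes the heavy tail, with no assumption on the sizes of the rank-one terms.

**Lemma 10.** *Let $\mathcal T\in(\mathbb C^2)^{\otimes n}$ have rank at most $K$. Let $\mathbf u_1,\dots,\mathbf u_n$ be independent and uniform on the sphere of radius $\sqrt2$ in $\mathbb C^2$, and put $\mathcal T(\mathbf u)=\langle\mathcal T,\mathbf u_1\otimes\cdots\otimes\mathbf u_n\rangle$. Then $E|\mathcal T(\mathbf u)|^2=\|\mathcal T\|_F^2$ and*

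$$E|\mathcal T(\mathbf u)|^{4/3}\le\beta^nK^{1/3}\|\mathcal T\|_F^{4/3},\qquad\beta=\tfrac35\,2^{2/3}<1 .$$

*Proof.* The two coordinates $u_0,u_1$ of a single such vector are orthonormal in $L_2$, which gives the first claim.

For a nonzero linear form $\ell_{\mathbf v}(u)=v_0u_0+v_1u_1$, the ratio $|\ell_{\mathbf v}|^2/(2\|\mathbf v\|^2)$ is uniform on $[0,1]$. Hence $\|\ell_{\mathbf v}\|_p=\gamma_p\|\mathbf v\|$, where $\gamma_p^p=2^{p/2}/(1+p/2)$. In particular, $\gamma_4^4=4/3$ and $\gamma_{4/3}^{4/3}=\beta$.

Let $P$ be the orthogonal projection of $L_2$ onto the linear forms. If $Pf=\ell_{\mathbf v}$, Hölder's inequality gives

$$\|\mathbf v\|^2=E[f\overline{\ell_{\mathbf v}}]\le\gamma_{4/3}\|f\|_4\|\mathbf v\|.$$

Thus $\|Pf\|_4\le\gamma_4\gamma_{4/3}\|f\|_4$.

Now let $f$ be a function of all $n$ vectors with $\|f\|_4=1$. Applying $P$ in each variable gives a multilinear form $\mathcal B(\mathbf u)$. By Fubini's theorem,

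$$\|\mathcal B(\mathbf u)\|_4\le(\gamma_4\gamma_{4/3})^n .$$

For a single vector, $E[u_au_b\bar u_c\bar u_e]=\frac23(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})$. Using this in each mode gives

$$E|\mathcal B(\mathbf u)|^4=\gamma_4^{4n}\,2^{-n}\sum_{S\subseteq[n]}\|\mathcal B_S\|_{S_4}^4 .$$

Comparing the last two displays, some $S$ has $\|\mathcal B_S\|_{S_4}\le\gamma_{4/3}^n$. Since $\mathcal T_S$ has rank at most $K$,

$$|E[\mathcal T(\mathbf u)\bar f]|=|\langle\mathcal T,\overline{\mathcal B}\rangle|\le\|\mathcal T_S\|_{S_{4/3}}\|\mathcal B_S\|_{S_4}\le K^{1/4}\|\mathcal T\|_F\,\gamma_{4/3}^n .$$

Take the supremum over $f$ and raise the result to the power $4/3$. ∎

For the rest of this subsection, assume that $\mathcal W$ satisfies (2) and that $d\ge D:=4K$. For $0\le n\le N-2$, $i,j\in[D]$ and $b\in\{0,1\}^n$, define the index

$$\iota(i,j,b)=(c_1,\dots,c_n,\underbrace{j,\dots,j}_{N-1-n},i),\qquad c_t=\begin{cases}i&\text{if }b_t=0,\\ j&\text{if }b_t=1.\end{cases}$$

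For $j\ne i$, these indices are distinct, off-diagonal, and lie in slice $i$. The subtensor $\mathcal T_{ij}=(w_{\iota(i,j,b)})_b$ has rank at most $K$. Put $\sigma_{ij}^2=2^{-n}\|\mathcal T_{ij}\|_F^2$.

**Lemma 11.** *For each such $n$ there is a fixed $i\in[D]$ for which the event*

$$\mathcal E=\Big\{\sum_{j\in[D]\setminus\{i\}}\sigma_{ij}^2\ge\tfrac14\Big\}$$

*has probability at least $1/4$.*

*Proof.* For each $b$, the matrix $\mathbf M^b=(w_{\iota(i,j,b)})_{i,j}$ has rank at most $K$. Its principal submatrix on a set $I$ is therefore at squared Frobenius distance at least $|I|-K$ from the identity. Put

$$\rho_i=(w_{i,\dots,i}-1)^2+\sum_{j\ne i}\sigma_{ij}^2 .$$

Averaging over $b$ gives $\sum_{i\in I}\rho_i\ge|I|-K$. For $I=\{i:\rho_i<1/2\}$, this forces $|I|\le2K=D/2$. Hence some fixed $i$ has $\Pr(\rho_i\ge1/2)\ge1/2$.

Applying (2) to $\mathbf e_i^{\otimes N}$ gives $|w_{i,\dots,i}-1|\le1/4$ with probability at least $15/16$. When both events hold, so does $\mathcal E$. ∎

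**Lemma 12.** *We have $\epsilon^2K\ge1/111$ and $\epsilon^2K\ge cL$.*

*Proof.* Apply Lemma 11 with $n=0$. Let $\mathcal A$ have independent standard Gaussian entries at the positions $(j,\dots,j,i)$, $j\in[D]\setminus\{i\}$, and zeros elsewhere. Its trace is zero.

Fix $\mathcal W\in\mathcal E$, and let $\mathbf w$ be its restriction to these positions, so that $\|\mathbf w\|\ge1/2$. Then $\langle\mathcal A,\mathcal W\rangle=z\|\mathbf w\|$ and $\|\mathcal A\|_F^2=z^2+R$, where $z$ is standard Gaussian and $R$ is an independent $\chi^2_{D-2}$ variable. By Markov's inequality, $R\le8K$ with probability at least $1/2$. If also $|z|>7\epsilon\sqrt K$, then

$$\epsilon^2\|\mathcal A\|_F^2\le\Big(\frac1{16}+\frac8{49}\Big)z^2<\frac{z^2}4\le\langle\mathcal A,\mathcal W\rangle^2 .$$

Averaging (2) over $\mathcal A$ therefore gives $\delta\ge\frac18\Pr(|z|>7\epsilon\sqrt K)$. Since $\delta\le1/16$, we get $7\epsilon\sqrt K\ge2/3$, which implies the first claim. The second follows because $\frac18\Pr(|z|>x)\ge e^{-Cx^2}$ for $x\ge2/3$. ∎

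*Proof of Theorem 9.* We may assume that $K\le d/4$, $K\le1.07^N/7$ and $K\le1/(\epsilon^2\delta)$, the last because $\Phi\le2/(\epsilon^2\delta)$. Put $n=\lceil\log_{1.07}(6K)\rceil$. Then $n\le N-2$, since $6\cdot1.07^2<7$. Take $i$ and $\mathcal E$ from Lemma 11.

*Step 1: a heavy-tailed test.* Draw $j$ uniformly from $[D]\setminus\{i\}$, and draw $\mathbf u$ as in Lemma 10. Let $\mathcal B$ have entry $2^{-n/2}\prod_t(\mathbf u_t)_{b_t}$ at $\iota(i,j,b)$ for each $b$, and zeros elsewhere. This complex tensor has norm one and trace zero, and lies in slice $i$.

Fix $\mathcal W\in\mathcal E$, and put $Z=\langle\mathcal B,\mathcal W\rangle=2^{-n/2}\mathcal T_{ij}(\mathbf u)$. Then

$$\sigma^2:=E|Z|^2=\frac1{D-1}\sum_{j\ne i}\sigma_{ij}^2\ge\frac1{16K},\qquad |Z|\le\|\mathcal T_{ij}\|_F\le2^{n/2}\sqrt{4K}\,\sigma .$$

Lemma 10 and Jensen's inequality give $E|Z|^{4/3}\le\beta^nK^{1/3}\sigma^{4/3}$. The variable $V=|Z|/(4\sqrt K\sigma)$ therefore satisfies

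$$V\le|Z|,\qquad V\le2^{n/2},\qquad EV^2=\frac1{16K},$$

and

$$E\big[V^2\mathbf 1[V\le2\epsilon]\big]\le(2\epsilon)^{2/3}EV^{4/3}\le\frac{\beta^n(8\epsilon K)^{2/3}}{16K}\le\frac1{32K}.$$

The last step uses $8\epsilon K\le1.07^n/3$, $\beta^{-3/2}=\frac12(5/3)^{3/2}>1.07$ and $3^{-2/3}<1/2$.

For integers $s\ge0$, let $p_s=\Pr(V>2^{s+1}\epsilon)$, a function of $\mathcal W$. It vanishes for $s\ge H:=\lceil n/2+\log_2(1/\epsilon)\rceil$. If $V>2\epsilon$, the largest $s$ with $V>2^{s+1}\epsilon$ satisfies $4^s\ge V^2/(16\epsilon^2)$. Consequently,

$$\sum_{s=0}^{H-1}4^sp_s\ge\frac{E\big[V^2\mathbf 1[V>2\epsilon]\big]}{16\epsilon^2}\ge\frac1{512\,\epsilon^2K}.\tag{5}$$

*Step 2: moving one scale to the threshold.* For $0\le s<H$, let

$$\mathcal A_s=\sum_{r=1}^{4^s}\eta_r\mathcal B_r,$$

where the $\mathcal B_r$ are independent copies of $\mathcal B$ and the $\eta_r$ are independent signs. This tensor is drawn independently of $\mathcal W$.

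Fix $\mathcal W\in\mathcal E$. With probability at least $1-\exp(-4^sp_s)\ge\frac12\min\{1,4^sp_s\}$, some $r$ has $|\langle\mathcal B_r,\mathcal W\rangle|>2^{s+1}\epsilon$. Condition on such a choice of the $\mathcal B_r$.

By (4), $|\langle\mathcal A_s,\mathcal W\rangle|>2^{s+1}\epsilon$ with probability at least $1/2$ over the signs. Also $E_\eta\|\mathcal A_s\|_F^2=4^s$, so $\|\mathcal A_s\|_F\le2^{s+1}$ with probability at least $3/4$. Both hold with probability at least $1/4$. Hence, on $\mathcal E$,

$$\Pr\big(|\langle\mathcal A_s,\mathcal W\rangle|>\epsilon\|\mathcal A_s\|_F\ \big|\ \mathcal W\big)\ge\tfrac18\min\{1,4^sp_s\}.\tag{6}$$

*Step 3: summing over the scales.* Since $\mathcal W$ is real, both $|\langle\mathcal A_s,\mathcal W\rangle|^2$ and $\|\mathcal A_s\|_F^2$ split into the contributions of the real and imaginary parts of $\mathcal A_s$. The event in (6) thus implies the same event for one of these two real tensors. Both have trace zero and lie in slice $i$. By (2), the unconditional probability of the event in (6) is at most $2\delta$.

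Sum over $s$ and use (5), whose right side is at most one by Lemma 12. This gives

$$2\delta H\ge\frac14\cdot\frac18\cdot\frac1{512\,\epsilon^2K}.$$

Since $K\le1/(\epsilon^2\delta)$, we have $H\le C\log(1/(\epsilon\delta))$. Therefore

$$K\ge \frac{c}{\epsilon^2\delta\log(1/(\epsilon\delta))}.$$

Lemma 12 supplies the other term of $\Phi$. ∎

The guarantees in [23] are stated for relative error. The lower bound applies to that form too, even on tensors whose trace is comparable to their norm or larger.

**Corollary 13.** *Let $\epsilon\le1/20$ and $\delta\le1/32$. Suppose that a $K$-query linear trace estimator has relative error at most $\epsilon$ with probability $1-\delta$ on every tensor with $\|\mathcal A\|_F\le3\,\mathrm{tr}(\mathcal A)$. Then $K=\Omega(\min\{d,1.07^N,\Phi\})$.*

*Proof.* Let $\mathcal A$ have norm one and lie in slice $i$, so that $|\mathrm{tr}(\mathcal A)|\le1$. The hypothesis covers $\mathcal A+2\mathbf e_i^{\otimes N}$ and $2\mathbf e_i^{\otimes N}$, whose traces are at most $3$ and $2$. Subtracting the two estimates gives (2) with parameters $(5\epsilon,2\delta)$. This changes $\Phi$ by at most a constant factor. ∎

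### 4.3 The multiscale estimator

**Theorem 14.** *For all $N$ and $d$, the estimator of Definition 3 uses at most $K$ queries, is unbiased, and has variance at most $4\|\mathcal A^\circ\|_F^2/K$. Moreover,*

$$\Pr\big(|X-\mathrm{tr}(\mathcal A)|>\epsilon\|\mathcal A^\circ\|_F\big)\le2e^{-c\epsilon^2K}+\frac{C}{\epsilon^2K\log K}.$$

We need a fourth-moment bound. It is a simple instance of the moment theory of degenerate U-statistics [11], and we prove it directly.

**Lemma 15.** *Let $\xi_1,\dots,\xi_d$ be independent and uniform on a finite abelian group. For each edge $e=\{i,j\}$, $i<j$, let $F_e$ be a real centered function of $\xi_i-\xi_j$. Put $v_e=EF_e^2$ and $v=\sum_ev_e$. Then*

$$E\Big(\sum_eF_e\Big)^2=v,\qquad E\Big(\sum_eF_e\Big)^4\le\sum_eEF_e^4+21v^2 .$$

*Proof.* If $i\in e$, then $F_e$ is independent of $(\xi_l)_{l\ne i}$. So the $F_e$ are pairwise independent, which gives the first claim. For the same reason, a product of four of them has mean zero if some vertex lies in exactly one of the four edges. Besides one edge repeated four times, three configurations remain.

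1. Two doubled edges contribute at most $3v^2$.
2. A triangle with doubled edge $e$ and other edges $e',e''$ contributes at most $v_e\sqrt{v_{e'}v_{e''}}\le v_e(v_{e'}+v_{e''})/2$, by the Cauchy–Schwarz inequality. It has 12 orderings, and two edges lie in at most one triangle. The total is at most $6v^2$.
3. A four-cycle $e_1,e_2,e_3,e_4$ contributes at most $\sqrt{v_{e_1}v_{e_2}v_{e_3}v_{e_4}}\le(v_{e_1}v_{e_3}+v_{e_2}v_{e_4})/2$. It has 24 orderings, and two disjoint edges lie in two four-cycles. The total is at most $12v^2$. ∎

*Proof of Theorem 14.* Since $J2^J\le4^J\le K$, the number of queries $Q$ satisfies $K/2\le Q\le K$. Every probe has ones on its diagonal, so the error depends only on $\mathcal A^\circ$. We normalize $\|\mathcal A^\circ\|_F=1$.

*Step 1: one probe.* The vectors $\mathbf g_i=(g_i^{(1)},\dots,g_i^{(N)})$ are independent and uniform on the group $G$ of sign vectors with product one. The characters of $G$ are $\chi_B(\mathbf g)=\prod_{t\in B}g^{(t)}$, and $\chi_B=\chi_{B'}$ exactly when $B'\in\{B,B^c\}$. The sign that the probe attaches to an index $\mathbf i$ is $\prod_j\chi_{B_j}(\mathbf g_j)$, where $B_j=\{t:i_t=j\}$.

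The error of a $k$-bucket probe is therefore

$$\sum_{i<j}f_{ij}(\mathbf g_i*\mathbf g_j)\,\mathbf 1[h(i)=h(j)]+R,\qquad f_{ij}=\sum_{\emptyset\ne B\subsetneq[N]}a_{(i\text{ on }B,\ j\text{ on }B^c)}\,\chi_B ,\tag{7}$$

where $R$ collects the indices with at least three distinct values. Each character occurs at most twice in $f_{ij}$, and none is trivial. So $Ef_{ij}=0$, and $Ef_{ij}^2$ is at most twice the sum of the squares of its coefficients. In particular, $\sum_{i<j}Ef_{ij}^2\le2$.

The indices in $R$ give distinct nontrivial characters of $G^d$. Indeed, the character determines the values that occur, and it determines each $B_j$ up to complement. If a second index with the same character had $B_j'=B_j^c$, then $B'_l\subseteq B_j$ for another occurring value $l$. But neither $B_l$ nor $B_l^c$ lies in $B_j$, because a third value occurs.

Three distinct values share a bucket with probability $k^{-2}$, so $ER=0$ and $ER^2\le k^{-2}$. The terms of (7) are orthogonal, and the same estimates give total variance at most $2/k$.

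Put $k_s=2^s$. A probe in group $s$ has weight $\lambda_s=1/(Jm_s)=k_s/Q$. Thus $X$ is unbiased, with variance at most $\sum_sm_s\lambda_s^2\cdot2/k_s=2/Q$.

*Step 2: a different truncation in each group.* We may assume $\epsilon^2Q\ge1$, since otherwise the tail bound is trivial for $c\le1/3$. Put $\tau_s=\epsilon/\lambda_s$. Consecutive thresholds differ by a factor of two, so for $x>0$,

$$\sum_s\tau_s\mathbf 1[\tau_s<x]\le2x,\qquad\sum_s\tau_s^{-2}\mathbf 1[\tau_s\ge x]\le\frac4{3x^2}.\tag{8}$$

In group $s$, write each $f_e$ as the sum of the centered versions of $f_e\mathbf 1[|f_e|\le\tau_s]$ and $f_e\mathbf 1[|f_e|>\tau_s]$. Then

$$X-\mathrm{tr}(\mathcal A)=S_{\rm small}+S_{\rm large}+S_R ,$$

where $S_R$ is the weighted sum of the remainders $R$. We bound the probability that each part exceeds $\epsilon/3$ in absolute value.

For the remainders,

$$ES_R^2\le\sum_s\frac{m_s\lambda_s^2}{k_s^2}=\sum_s\frac1{QJk_s}\le\frac1{QJ}.$$

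Chebyshev's inequality gives probability at most $9/(\epsilon^2QJ)$.

For the large parts, use $m_s\lambda_s=1/J$, $1/k_s=\tau_s/(\epsilon Q)$ and (8):

$$E|S_{\rm large}|\le\frac2{\epsilon QJ}\sum_eE\Big[|f_e|\sum_s\tau_s\mathbf 1[\tau_s<|f_e|]\Big]\le\frac8{\epsilon QJ}.$$

Markov's inequality gives probability at most $24/(\epsilon^2QJ)$.

Finally, $S_{\rm small}$ is a sum of independent centered terms, one for each probe, with total variance at most $2/Q$. Apply Lemma 15 to each term, with $\xi_i=(\mathbf g_i,h(i))\in G\times\mathbb Z_{k_s}$ and $v\le2/k_s$. Centering multiplies a fourth moment by at most 16. The sum of the fourth moments of the terms is therefore at most

$$\begin{aligned}
&\sum_s\frac{\lambda_s^3}{J}\Big(\frac{16}{k_s}\sum_eE\big[f_e^4\mathbf 1[|f_e|\le\tau_s]\big]+\frac{84}{k_s^2}\Big)\\
&\qquad=\frac{16\epsilon^2}{QJ}\sum_eE\Big[f_e^4\sum_s\tau_s^{-2}\mathbf 1[\tau_s\ge|f_e|]\Big]+\frac{84}{Q^3J}\sum_sk_s\\
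&\qquad\le\frac{43\epsilon^2}{QJ}+\frac{168}{Q^2J}\ \le\ \frac{211\epsilon^2}{QJ}.
\end{aligned}$$

Here we used (8), $\sum_sk_s\le2Q$ and $\epsilon^2Q\ge1$. Theorem 5 gives probability at most $C/(\epsilon^2QJ)+2e^{-c\epsilon^2Q}$.

Adding the three bounds proves the theorem, since $Q\ge K/2$ and $J\ge c\log K$. ∎

**Corollary 16.** *Let $K^*$ be the least number of queries of an $(\epsilon,\delta)$-accurate linear estimator, for either the trace or the diagonal. Then*

$$c\min\{d,1.07^N,\Phi\}\le K^*\le C\min\{d,\Phi\}.$$

*In particular, $K^*=\Theta(\min\{d,\Phi\})$ when $N\ge15\log\min\{d,\Phi\}$.*

*Proof.* The lower bound is Theorem 9. For the upper bound, $d$ coordinate queries give the diagonal exactly. With $x=1/(\epsilon\delta)$, we have $\Phi\ge x/\log x\ge\sqrt x$. So for $C_1\ge1$, the budget $K=\lceil C_1\Phi\rceil$ satisfies $\epsilon^2K\ge C_1L$ and $\epsilon^2K\log K\ge C_1/(2\delta)$. For large $C_1$, Theorem 14 and Lemma 4(a) give accuracy. The last claim uses $1.07^{15}>e$. ∎

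### 4.4 The sample mean

**Theorem 17.** *Consider the mean of $K$ independent copies of (1).*

*(a) It is $(\epsilon,\delta)$-accurate for $K\ge C_N(L/\epsilon^2+L^{N/2}/\epsilon)$. If $d$ is sufficiently large in terms of $N,\epsilon,\delta$, accuracy requires $K\ge c_N(L/\epsilon^2+L^{N/2}/\epsilon)$.*

*(b) If $d\ge2$ and $N\ge3+2\log_2(1/(\epsilon^2\delta))$, accuracy requires $K\ge1/(8\epsilon^2\delta)$.*

*Proof.* (a) Group the off-diagonal indices by the partition $\{B_1,\dots,B_r\}$ of $[N]$ into their level sets, where $2\le r\le N$. The error contributed by one partition has the form

$$\sum_{j_1,\dots,j_r\text{ distinct}}a'_{j_1,\dots,j_r}\,\chi_{B_1}(\mathbf g_{j_1})\cdots\chi_{B_r}(\mathbf g_{j_r}).\tag{9}$$

After decoupling (Theorem 7), the characters become $r$ independent families of Rademacher variables. Khintchine's inequality, applied $r$ times, gives $\|X-\mathrm{tr}(\mathcal A)\|_p\le C_Np^{N/2}\|\mathcal A^\circ\|_F$ for $p\ge2$. Apply (3) with $p=L$, and use $\Pr(|\xi|>e\|\xi\|_L)\le\delta$. This proves the upper bound.

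For the lower bound, Lemma 12 gives the term $L/\epsilon^2$. Let $s=\lfloor(\log_2(1/\delta)-2)/N\rfloor$. If $s=0$, then $L\le C_N$ and that term suffices. Otherwise, take disjoint sets $I_1,\dots,I_N\subseteq[d]$ of size $s$, and let

$$\mathcal A=s^{-N/2}\,\mathbf 1_{I_1}\otimes\cdots\otimes\mathbf 1_{I_N}.$$

This tensor has norm one and trace zero. One sample is symmetric and equals $s^{N/2}$ with probability at least $2^{-Ns}$. The mean is thus at least $s^{N/2}/K$ with probability at least $2^{-Ns-1}>\delta$. Accuracy forces $K\ge s^{N/2}/\epsilon$.

(b) Suppose $K<1/(8\epsilon^2\delta)$. Let $n\ge0$ be the least integer with $2^{n/2}>\epsilon K$. Then $2^n\le\max\{1,2\epsilon^2K^2\}$ and $n\le N-2$. The tensor

$$\mathcal A=2^{-n/2}(\mathbf e_1+\mathbf e_2)^{\otimes n}\otimes\mathbf e_2^{\otimes(N-1-n)}\otimes\mathbf e_1$$

has norm one and trace zero. One sample is symmetric, has absolute value $2^{n/2}$ with probability $2^{-n}$, and is zero otherwise. By (4), the failure probability is at least

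$$\tfrac14\min\{1,K2^{-n}\}\ge\tfrac14\min\{1,1/(2\epsilon^2K)\}>\delta .\qquad∎$$

### 4.5 Matrix-valued probes at fixed order

Let $\omega$ be the exponent of matrix multiplication over $\mathbb R$. For every $w>\omega$, the trilinear form $\mathrm{tr}(\mathbf U\mathbf V\mathbf Z)$ on real $q\times q$ matrices has rank $O_w(q^w)$.

**Theorem 18.** *Fix $N\ge3$ and $w>\omega$. For every $d$, there are unbiased $(\epsilon,\delta)$-accurate linear trace and diagonal estimators with*

$$K=O_w\big(\epsilon^{-w}L^{3w/5}\big)\ \text{ if }N=3,\qquad K=O_{N,w}\big(\epsilon^{-2}L^{N/2-1+2w/5}\big)\ \text{ if }N\ge4 .$$

*Proof.* For $i\in[d]$, draw independent Haar orthogonal $q\times q$ matrices $\mathbf U_i,\mathbf V_i$, and put $\mathbf Z_i=(\mathbf U_i\mathbf V_i)^T$. With signs as in Theorem 1, independent of the matrices, let $\mathcal W$ have entries

$$\frac1q\,\mathrm{tr}(\mathbf U_{i_1}\mathbf V_{i_2}\mathbf Z_{i_3})\,g^{(1)}_{i_1}\cdots g^{(N)}_{i_N}.$$

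This tensor has rank $O_w(q^w)$. Its diagonal entries equal one, and its other entries have mean zero. Let $\|\mathcal A^\circ\|_F=1$ and $Y=\langle\mathcal A,\mathcal W\rangle-\mathrm{tr}(\mathcal A)$. We claim that, for $p\ge2$,

$$\|Y\|_p\le C_N\,p^{(N-3)/2}\Big(\mathbf 1[N\ge4]\sqrt p+\frac{\sqrt p}q+\frac p{q^2}+\frac{p^{3/2}}{q^{5/2}}\Big).\tag{10}$$

*Comparison with Gaussian matrices.* A standard Gaussian $q\times q$ matrix has polar decomposition $\mathbf G=\mathbf O\mathbf P$, with $\mathbf O$ Haar and independent of $\mathbf P$. Hence $E[\mathbf G\mid\mathbf O]=\kappa\mathbf O$, where $\kappa=E\|\mathbf G\|_{S_1}/q$. Since $E\|\mathbf G\|_{S_2}^2=q^2$ and $E\|\mathbf G\|_{S_4}^4\le3q^3$, Hölder's inequality gives $\kappa\ge\sqrt{q/3}$. By Jensen's inequality, a multilinear form in $\nu$ independent families of independent Haar matrices has $L_p$ norm at most $\kappa^{-\nu}$ times that of the same form in Gaussian matrices.

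*Proof of (10).* Split $Y$ by partitions as in (9), and decouple with $\xi_i=(\mathbf g_i,\mathbf U_i,\mathbf V_i)$. Fix a partition, and let $\nu$ be the number of its blocks that meet $\{1,2,3\}$. At most $N-3$ other blocks remain, and they contribute only signs. Summing over their indices gives a random $\nu$-order coefficient tensor $\widetilde{\mathcal A}$. By Khintchine's inequality in Hilbert space, $\|\widetilde{\mathcal A}\|_F$ has $L_p$ norm at most $p^{(N-3)/2}$. Condition on $\widetilde{\mathcal A}$.

- If $\nu=1$, then $N\ge4$ and the matrix factor equals one. What remains is a Rademacher sum, with $L_p$ norm at most $\sqrt p\,\|\widetilde{\mathcal A}\|_F$.

- If $\nu=2$, condition on the remaining signs and absorb them into $\widetilde{\mathcal A}$. We have $\mathbf U_i\mathbf V_i=\mathbf Z_i^T$, $\mathbf V_i\mathbf Z_i=\mathbf U_i^T$ and $\mathbf Z_i\mathbf U_i=\mathbf V_i^T$. So the matrix factor is $q^{-1}\langle\mathbf O_i,\mathbf O_j'\rangle$ for two independent Haar families. The Gaussian form has coefficient matrix $\widetilde{\mathcal A}\otimes\mathbf I_{q^2}$. Theorem 8 gives the bound $Cq^{-2}(q\sqrt p+p)\|\widetilde{\mathcal A}\|_F$.

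- If $\nu=3$, absorb the signs in the same way. The three Haar families are independent, and the Gaussian form is $\sum\tilde a_{ijk}\,\mathrm{tr}(\mathbf G_i\mathbf G'_j\mathbf G''_k)$. Each one-mode flattening of the matrix multiplication tensor has $q^2$ orthogonal rows of norm $\sqrt q$. The coefficient tensor therefore has Frobenius norm $q^{3/2}\|\widetilde{\mathcal A}\|_F$, and its one-mode flattenings have operator norm at most $\sqrt q\,\|\widetilde{\mathcal A}\|_F$. Its injective norm is at most $\|\widetilde{\mathcal A}\|_F$, by $|\mathrm{tr}(\mathbf U\mathbf V\mathbf Z)|\le\|\mathbf U\|_F\|\mathbf V\|_F\|\mathbf Z\|_F$ and the Cauchy–Schwarz inequality. Theorem 8 gives the bound $Cq^{-5/2}(q^{3/2}\sqrt p+\sqrt q\,p+p^{3/2})\|\widetilde{\mathcal A}\|_F$.

Summing over the partitions proves (10).

*Choice of parameters.* For $N=3$, use one probe with $q=\lceil CL^{3/5}/\epsilon\rceil$. Then $\|Y\|_L\le\epsilon/e$, and Markov's inequality gives accuracy.

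For $N\ge4$, take $q=\lceil L^{2/5}\rceil$. Then (10) gives $\|Y\|_p\le C_Np^{N/2-1}$ for $2\le p\le L$. By (3) with $\alpha=N/2-1$, the mean of $O_N(\epsilon^{-2}L^{N/2-1})$ independent probes is accurate.

In both cases, each probe costs $O_w(q^w)$ queries. Lemma 4(a) gives the diagonal estimators. ∎

**Note:** Both exponents of $L$ are below $N/2$ exactly when $w<5/2$, so the schoolbook algorithm gives no gain. The published bound $\omega<2.373$ [17] gives the exponents in Contribution 3. A recent preprint [21] gives $\omega\le9/4$ over $\mathbb C$, and hence over $\mathbb R$. With that bound, any exponent above $1.35$ is attained for $N=3$, and any exponent above $N/2-0.1$ for $N\ge4$.

## 5. Conclusion & open questions

We determined the query complexity of linear trace and diagonal estimation up to absolute constants when $N\ge15\log\min\{d,\Phi\}$. In this range the cost grows almost linearly in $1/\delta$ until it reaches $d$. No choice of non-adaptive probes and linear weights can therefore replace the median in [23]. Three questions remain.

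*a)* What is the optimal exponent of $\log(1/\delta)$ for linear estimators at fixed $N\ge3$? Our results place it between $1$ and the exponents of Theorem 18. By that theorem, a lower bound with exponent above $6/5$ for $N=3$, or above $N/2-1/5$ for $N\ge4$, would imply $\omega>2$.

*b)* We did not optimize the base $1.07$. What is the smallest order at which $\Omega(\min\{d,\Phi\})$ queries become necessary?

*c)* Our hard tensors are not symmetric. Can linear estimators do substantially better on symmetric tensors?
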